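# The Price of Confidence in Noiseless Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Peng and Wu showed that noiseless kernel ridge regression (KRR) learns a source class uniformly when its refined degrees of freedom are finite. For rougher classes, their guarantee covers one target at a time and deteriorates polynomially as the failure probability $\delta$ decreases. We determine how far such guarantees can be improved. For every eigenvalue sequence, accuracy and $\delta$, we find the number of noiseless samples needed in the worst case over kernels with that spectrum, up to universal constants. We do this both for arbitrary estimators and for linear estimators such as KRR. The answers are explicit in terms of *truncated degrees of freedom*, and they connect the known sharp results for randomized and deterministic sampling. The upper bounds hold for every kernel, with no assumption on its eigenfunctions. Under power-law decay, a suitably sampled KRR is optimal among linear estimators, and a convex variant of it is optimal among all estimators. We also prove that the confidence exponent of Long, Peng and Wu is sharp, up to the endpoint, at their choice of penalty.

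**MSC2020:** 41A25, 46E22, 62G08, 65C05, 65Y20

## 1 Introduction

We study the recovery of a function $f^*$ from $n$ exact values $f^*(x_1),\dots,f^*(x_n)$. Smoothness is measured in the interpolation spaces $\mathcal H^s$ of a kernel with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The learner may choose the points at random, and must be accurate with probability at least $1-\delta$ for each target.

Long, Peng and Wu [1, Section 4.2] prove two results for KRR with penalty $\lambda$ in the misspecified range $s<1$. If $\sum_j\mu_j^s<\infty$, the squared $\mathcal H^p$ error is $O(\lambda^{s-p})$ uniformly over the unit ball of $\mathcal H^s$. With suitable sampling weights, this holds once $n$ exceeds the refined degrees of freedom (DoFs)
$$N_s(\lambda)=\sum_j\Big(\frac{\mu_j}{\mu_j+\lambda}\Big)^s$$
by a logarithmic factor. If the series diverges, they bound the error for a single target by a multiple of
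$$\delta^{-(1-s/\gamma)}\lambda^{s-p},\qquad\text{where }\gamma\in(s,1]\text{ and }\textstyle\sum_j\mu_j^\gamma<\infty .\tag{1}$$
Their lower bound does not involve $\delta$, so it leaves the following question open.

> *How many noiseless samples does confidence $1-\delta$ require, and how much of that cost is due to using KRR?*

### 1.1 Our Contribution

Let $m$ be the number of eigenvalues $\mu_j\ge\lambda$, and truncate the DoFs at frequency $J$:
$$N(J)=\sum_{j\le J}\min(1,\mu_j/\lambda)^s .$$
We interpolate linearly between integers $J$. The next two statements concern squared $L^2$ error of order $\lambda^s$, in the worst case over kernels with the given spectrum. They hold up to universal constants in the sample size and in the error.

**The optimal cost of confidence.** The number of samples needed is $m\,r_{\rm all}$, where $r_{\rm all}$ is the least positive integer $r$ with
$$N\big(rm\,\delta^{-1/r}\big)\le 3rm.\tag{2}$$
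The lower bound allows adaptive sampling and uses one group-invariant kernel for all $s,\lambda,\delta$.

**The cost for linear estimators.** If the estimator is linear in the labels, the number needed is $m\,r_{\rm lin}$, where $r_{\rm lin}$ is the least positive integer $r$ with
$$\frac1r\sum_{t=1}^rN\big(rm\,\delta^{-1/t}\big)\le 3rm.\tag{3}$$
Thus a linear estimator pays for an average of truncated DoFs, while a general estimator pays only for the smallest term of that average.

**The limits of bound (1).** If $\mu_j\asymp j^{-\beta}$ and $\beta s<1$, the exponent in (1) can approach $1-\beta s$. We show that it cannot be smaller, even for the Brownian kernel used in the experiments of [1].

**Remark 1.1 (Polynomial decay).** Let $\mu_j\asymp j^{-\beta}$, $\alpha=\beta s$ and $L=\log(1/\delta)$. For $n\gtrsim r$, the optimal squared $\mathcal H^p$ error has order $(r/n)^{\beta(s-p)}$, where $r$ has the following order.

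| | $\alpha>1$ | $\alpha=1$ | $\alpha<1$ |
|---|---|---|---|
| $r_{\rm all}$ | $1$ | $\sqrt L$ | $L/\log(eL)$ |
| $r_{\rm lin}$ | $1$ | $\sqrt{L\log(eL)}$ | $\delta^{-(1-\alpha)/(1+\alpha)}$ |

For $\alpha<1$, the power of $1/\delta$ in the optimal linear error is less than half of that in (1).

**Technical innovations.** We draw the sample in dependent batches, each of which determines the first $m$ eigenfunctions. A barrier shared by all batches controls the intermediate frequencies with probability one. Only very high frequencies can then spoil many batches, and they do so rarely. For the linear lower bound, we build a kernel in which different frequency ranges occupy different regions. A second-moment argument then finds a target that is aligned with the estimator's weights with probability above $\delta$.

### 1.2 Related Work

**KRR in the noiseless regime.** Bound (1) refines the factor $\delta^{-1}$ that Markov's inequality gives for the squared error; see [2] and the comparison in [1]. Our lower bounds show that no sampling scheme or label-independent penalty removes the polynomial dependence when $\beta s<1$.

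**Randomized and deterministic sampling.** The two ends of our results are known. For the mean squared error, $O(m)$ samples suffice, by Cohen and Dolbeault [5] after [3, 4]. For the deterministic error, $O(N_s(\lambda))$ samples suffice, by Dolbeault, Krieg and Ullrich [6]; corresponding lower bounds are in [7, 8]. Combining these upper bounds with the geometric median [9] gives $O(\min\{mL,N_s(\lambda)\})$ samples. This is the best general bound known to us, and (2) can be smaller by an unbounded factor. Our Walsh construction is a dyadic version of the positive-definiteness argument in [7].

**Optimal confidence.** Kunsch and Rudolf [10] determined the optimal confidence for integrating continuous Sobolev functions. Their Remark 3.7 raises high-confidence approximation at low smoothness as a problem, and suggests that nonlinearity may be necessary. Kunsch [11] found a polynomial dependence on $\delta$ for linear quadrature at low smoothness.

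**Barrier methods.** Our design builds on Batson, Spielman and Srivastava [12]. We take the randomized selection rule from Dolbeault and Chkifa [13], and the trace-class upper potential from Chkifa, Dolbeault, Krieg and Ullrich [14]. We add the coupling of restarted barriers by a persistent one, and the resulting tail analysis.

### 1.3 Notations

The norm and inner product of $L^2(\rho)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The Euclidean norm is $|\cdot|$, and $x_+=\max(x,0)$. Constants are universal, except that under a decay assumption they may depend on that assumption and on $s$. Throughout,
$$0\le p\le s\le1,\quad s>0,\quad 0<\lambda\le\mu_1,\quad 0<\delta\le\tfrac14,\quad L=\log(1/\delta).$$

## 2 Preliminaries

**Kernel and interpolation spaces.** Let $(\mathcal X,\rho)$ be a probability space. We assume that $k(x,x')=\sum_j\mu_je_j(x)e_j(x')$ pointwise, where the $e_j$ are orthonormal and the $\mu_j$ are positive, nonincreasing and summable. For $f=\sum_jf_je_j$ and a nonnegative sequence $\theta$, put
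$$\|f\|_{\mathcal H^s}^2=\sum_j f_j^2/\mu_j^{s},\qquad \|f\|_{[\theta]}^2=\sum_jf_j^2/\theta_j,$$
with $0/0=0$. The RKHS is $\mathcal H=\mathcal H^1$. We write $V_m$ for the span of $e_1,\dots,e_m$ and $P_m$ for the projection onto it.

**Targets and estimators.** A *target* is a measurable function with $\|f^*\|_{\mathcal H^s}\le1$. Our upper bounds hold for every representative of its $L^2$ class. Our lower bounds use right-continuous step functions, so they do not exploit null sets.

An *estimator* is a measurable randomized procedure that evaluates the target at no more than $n$ points, possibly adaptively. It is *linear* if
$$\hat f=\sum_{i=1}^nf^*(x_i)\phi_i,$$
where the joint law of the points $x_i$ and the functions $\phi_i\in L^2(\rho)$ does not depend on $f^*$. This includes weighted KRR and all spectral algorithms with label-independent tuning.

An estimator *fails at level $\varepsilon$* if some target satisfies
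$$\mathbb P\big(\|\hat f-f^*\|_{\mathcal H^p}^2\ge\varepsilon\big)>\delta .$$

## 3 The Truncated Degrees of Freedom

**Definition 3.1.** Let $m=\#\{j:\mu_j\ge\lambda\}$, and set
$$\tau_j=\min(1,\mu_j/\lambda)^s,\qquad N(J)=\int_0^J\tau_{\lceil u\rceil}\,du .$$
The *oversampling ratios* $r_{\rm all}$ and $r_{\rm lin}$ are the least positive integers satisfying (2) and (3), respectively.

We have $N_s(\lambda)\le N(\infty)\le2N_s(\lambda)$. We will repeatedly use
$$N(J)\le J,\qquad \tau_j\le N(J)/J\ \ (j>J),\qquad \lambda^s\|f\|_{\mathcal H^s}^2\le\|f\|_{[\tau]}^2 .\tag{4}$$
The last relation is an equality when $f\perp V_m$.

**Lemma 3.2.**

1. For every spectrum, $r_{\rm all}\le\lceil L\rceil$ and $r_{\rm all}\le r_{\rm lin}\lesssim1/\delta$. As $\delta\downarrow0$, both ratios increase to $\lceil N(\infty)/(3m)\rceil$, which may be infinite.
2. If $\mu_j\asymp j^{-\beta}$, the ratios have the orders listed in Remark 1.1, uniformly in $\lambda$.
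3. If $\mu_j^s\asymp j^{-1}\log^{-2}(ej)$, then $r_{\rm all}\asymp\min\{\sqrt L,\log(em)\}$.

The proof is in Appendix D. By part 1, both sample sizes have order $m$ at fixed confidence and reach the order of $N_s(\lambda)$ as $\delta\downarrow0$. Part 3 describes how the logarithmic gap between randomized and deterministic sampling found in [7] opens as the confidence grows.

## 4 Main Results

### 4.1 Lower Bounds

Fix any spectrum $(\mu_j)$. Its *Walsh kernel* is $\sum_j\mu_je_j(x)e_j(x')$, where $e_1,e_2,\dots$ are the Walsh–Paley functions on $[0,1)$. This kernel is invariant under dyadic translations, and $|e_j|=1$.

**Theorem 4.1 (Arbitrary estimators).** For the Walsh kernel, every estimator with $n\le m\,r_{\rm all}/320$ fails at level $\frac14\lambda^s\mu_{\lceil m/4\rceil}^{-p}$.

**Theorem 4.2 (Linear estimators).** There is a universal $c>0$ with the following property. For every spectrum and all $s,\lambda,\delta$, there is a kernel on $[0,1)$ with that spectrum for which every linear estimator with $n\le c\,m\,r_{\rm lin}$ fails at level $c\,\lambda^s\mu_{\lceil m/4\rceil}^{-p}$.

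These levels have order $\lambda^{s-p}$ for every spectrum when $p=0$. The same holds for $p>0$ whenever $\mu_j\lesssim\mu_{2j}$.

### 4.2 Upper Bounds

Let the hypothesis space $V$ be either $V_m$ or $\mathcal H$. Put
$$\vartheta_j=\min(1,\mu_j/\lambda)\,\mathbf 1\{e_j\in V\},\qquad \ell=\Big\lceil8\sum_j\vartheta_j\Big\rceil .$$
A *design* consists of $n=B\ell$ random points $x_i$ and weights $w_i>0$, divided into $B$ consecutive batches of size $\ell$. The seminorm of batch $b$ is given by
$$\|u\|_b^2=\frac1\ell\sum_{i\in\text{batch }b}w_iu(x_i)^2 .$$
We consider weighted KRR and a convex variant in which the squares are removed:
$$\hat f_\lambda=\operatorname*{argmin}_{f\in V}\ \frac1B\sum_{b=1}^B\|f-f^*\|_b^2+\lambda\|f\|_{\mathcal H}^2,\tag{5}$$
$$\tilde f_\lambda\in\operatorname*{argmin}_{f\in V}\ \frac1B\sum_{b=1}^B\|f-f^*\|_b+\sqrt\lambda\,\|f\|_{\mathcal H}.\tag{6}$$

**Theorem 4.3 (Arbitrary estimators).** For every kernel there is a design with $B=180\,r_{\rm all}$ such that each target satisfies, with probability at least $1-\delta$,
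$$\|\tilde f_\lambda-f^*\|_{\mathcal H^p}^2\le C\lambda^{s-p}.$$

**Theorem 4.4 (KRR).** For every kernel there is a design with $B=r_{\rm lin}$ such that each target satisfies, with probability at least $1-\delta$,
$$\|\hat f_\lambda-f^*\|_{\mathcal H^p}^2\le C\lambda^{s-p}.$$

In both theorems $C$ is universal. For $V=V_m$ we have $\ell=8m$, so the sample sizes match Section 4.1 for every spectrum. For $V=\mathcal H$ we have $\ell\asymp N_1(\lambda)$, which is $O(m)$ under polynomial or exponential decay. In those cases the kernel need not be truncated. Taking $\lambda\asymp(r/n)^\beta$ gives Remark 1.1.

**Remark 4.5.** With $V=V_m$, the proofs of Theorems 4.1–4.4 use only that $\mu_j\downarrow0$. Summability serves only to define the kernel. The results therefore cover Hilbert spaces compactly embedded in $L^2$ with arbitrary singular values.

### 4.3 Sharpness of the Single-Target Bound

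The kernel in Theorem 4.2 depends on the parameters. For power laws with $\beta s<1$, standard kernels are already extremal.

**Theorem 4.6.** Let $k$ be a periodic kernel on $[0,1)$ with Fourier coefficients $\asymp(1+|j|)^{-\beta}$, or the Brownian kernel $\min(x,x')$, for which $\beta=2$. Let $\rho$ be uniform and $\alpha=\beta s<1$. There is $c=c(k,s)>0$ with the following property.

Suppose that, for an integer $1\le M\le n$, a linear estimator has $\|\hat f-f^*\|^2\le cM^{-\alpha}$ with probability at least $3/4$ for every target. Then, for every $\delta\le cM/n$, some target satisfies
$$\|\hat f-f^*\|^2\ge c\,M^{-\alpha}(M/n)^{1+\alpha}\,\delta^{-(1-\alpha)}$$
with probability greater than $\delta$.

In particular, error $cM^{-\alpha}$ at confidence $1-\delta$ forces $n\gtrsim M\delta^{-(1-\alpha)/(1+\alpha)}$.

**Comparison with (1).** Take i.i.d. uniform points and the critical penalty of [1] for failure probability $1/n$, so that $\lambda\asymp(\log n/n)^\beta$. Their single-target theorem gives the hypothesis of Theorem 4.6 with $M\asymp n/\log n$. At $\delta=2/n$, the squared error is therefore at least of order
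$$\lambda^s\,\delta^{-(1-\alpha)}(\log n)^{-1-\alpha}$$
with probability greater than $\delta$. Hence (1) cannot hold with any exponent below $1-\beta s$.

## 5 Conclusion and Discussion

Conditions (2) and (3) determine the worst-case cost of confidence for every spectrum. They identify the refined DoFs of [1] as the limit of this cost as $\delta\downarrow0$, and they measure what is lost by using a linear estimator.

Our designs require the eigenfunctions, and their points are not i.i.d. The second feature cannot be avoided. Consider the Walsh kernel and a power of two $2\le M\le m$. Any i.i.d. sample misses some fixed dyadic interval of length $1/M$ with probability at least $(1-1/M)^n$. Lemma A.1 then forces $n\gtrsim mL$ for squared $L^2$ error below $\lambda^s$.

Individual kernels can be easier than the worst case. We do not know whether a group-invariant kernel attains (3) for every spectrum.

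# Appendix

## A Auxiliary Lemmas

The first lemma is the standard fooling argument.

**Lemma A.1.** Let $F$ be a random target taking finitely many values, with $\|F\|_{\mathcal H^p}^2\ge\varepsilon$. Suppose that $\mathbb P(F|_X=0)>2\delta$ for every set $X$ of at most $n$ points. Then every estimator fails at level $\varepsilon$.

*Proof.* Fix the estimator's randomness, and let $X$ be the set it queries on the zero function. If $F|_X=0$, its outputs on $F$ and $-F$ coincide, so one of them has squared error at least $\varepsilon$. Average over $F$, a uniform sign and the estimator's randomness. ∎

**Lemma A.2.** Let $\nu\le K\le R$ be positive integers, and let $I$ have at most $R$ elements. There is a random $\xi\in\mathbb R^I$ with $|\xi|\le1$ such that every $v\in\mathbb R^I$ with $\sum_z\lfloor|v_z|\rfloor\ge K$ satisfies
$$\mathbb P\big(v\cdot\xi\ge\sqrt\nu/4\big)\ge\frac1{16}\Big(\frac K{3R}\Big)^\nu .$$

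*Proof.* Adding dummy coordinates, we may assume that $I$ has $R$ elements. Let $\pi:I\to\{1,\dots,R\}$ be a uniform bijection, and let $\epsilon_z$ be independent uniform signs. Put $\zeta_z=\epsilon_z/\pi(z)$, so that $|\zeta|^2\le2$. Let $\Sigma$ be a sum of $\nu$ independent copies of $\zeta$. Set $\xi=\Sigma/(4\sqrt\nu)$ if $|\Sigma|\le4\sqrt\nu$, and $\xi=0$ otherwise.

Given $v$, choose integers $0\le u_z\le|v_z|$ with sum $K$. Consider the $K$ events
$$E_{z,i}=\{\pi(z)=i,\ \epsilon_z=\operatorname{sign}v_z\},\qquad 1\le i\le u_z .$$
Each has probability $1/(2R)$, and two distinct ones occur together with probability at most $1/(4R(R-1))$. Let $\tilde{\mathbb P}$ be the law obtained by choosing one of these events uniformly and conditioning on it. Its density is $D=\frac{2R}K\sum\mathbf 1_{E_{z,i}}$. Since $K\le R$, we get $\mathbb ED^2\le3R/K$.

Under $\tilde{\mathbb P}$, the chosen coordinate contributes at least $1$ to $v\cdot\zeta$, and the other signs remain uniform. By symmetry, $v\cdot\Sigma\ge\nu$ has probability at least $1/2$ under $\tilde{\mathbb P}^{\otimes\nu}$. Moreover,
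$$|\tilde{\mathbb E}\zeta_z|=\frac1K\sum_{i\le u_z}\frac1i\le\frac{\sqrt{2u_z}}K,\qquad\text{so}\qquad \tilde{\mathbb E}|\Sigma|^2\le2\nu+\frac{2\nu^2}K\le4\nu .$$
Thus $E=\{v\cdot\Sigma\ge\nu,\ |\Sigma|\le4\sqrt\nu\}$ has probability at least $1/4$ under $\tilde{\mathbb P}^{\otimes\nu}$. Cauchy–Schwarz gives $1/16\le\mathbb P(E)(3R/K)^\nu$. ∎

## B The Sampling Design

Let $\mathcal F_b$ be the $\sigma$-field generated by the first $b$ batches.

**Proposition B.1.** Let $\theta\in[0,1]^{\mathbb N}$ be nonzero and finitely supported, with $\sum_j\theta_j\le B\ell$. There is a design such that, almost surely and for every batch $b$:

- **(i)** $\|u\|_b^2\ge\frac12\|u\|^2$ for all $u\in V_m$;
- **(ii)** $\|u\|_b^2\le24\|u\|_{[\vartheta]}^2$ for all $u\in V$;
- **(iii)** $\frac1B\sum_{b'}\|u\|_{b'}^2\le24\|u\|_{[\theta]}^2$ for all $u\in\operatorname{span}\{e_j:\theta_j>0\}$.

In addition, every fixed square-integrable $u$ satisfies

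- **(iv)** $\mathbb E[\|u\|_b^2\mid\mathcal F_{b-1}]\le3\|u\|^2$.

*Proof.* We first record the one-step computations of [12, 14] with our constants.

*Lower barrier.* Let $a(x)=(e_j(x))_{j\le m}$, and let $A\succ0$ satisfy $\operatorname{tr}A^{-1}\le1/4$. Then $A\succeq4I$, so $Z=(A-I)^{-1}$ satisfies $Z\preceq\frac43A^{-1}$ and $0\prec Z-A^{-1}\preceq Z^2$. Define
$$\mathsf L(x)=\frac{a^\top Z^2a}{\operatorname{tr}(Z-A^{-1})}-a^\top Za .$$
Orthonormality gives $\int\mathsf L\,d\rho\ge1-\frac13=\frac23$. If $1/w=\mathsf L(x)>0$, the Sherman–Morrison formula shows that $A'=A-I+waa^\top\succ0$ has $\operatorname{tr}A'^{-1}=\operatorname{tr}A^{-1}$.

*Upper barrier.* Let $\sigma$ be $\vartheta$ or $\theta$. Put $\varphi(x)=(\sqrt{\sigma_j}e_j(x))_j\in\ell^2$ and $\Theta=\operatorname{diag}(\sigma)\preceq I$. Let $G$ be bounded, positive and boundedly invertible, with $\operatorname{tr}(\Theta G^{-1})\le1/12$. For $X=(G+12\Theta)^{-1}\preceq G^{-1}$, the resolvent identity gives
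$$\Delta:=\operatorname{tr}\big(\Theta(G^{-1}-X)\big)=12\operatorname{tr}(\Theta G^{-1}\Theta X)\ge12\operatorname{tr}(\Theta X\Theta X)>0 .$$
Define
$$\mathsf U(x)=\Delta^{-1}\varphi^\top X\Theta X\varphi+\varphi^\top X\varphi\ge0 .$$
Then $\int\mathsf U\,d\rho\le\frac1{12}+\frac1{12}=\frac16$. If $1/w>\mathsf U(x)$, then $G'=G+12\Theta-w\varphi\varphi^\top$ is positive and boundedly invertible, and
$$\operatorname{tr}(\Theta G'^{-1})=\operatorname{tr}(\Theta X)+\frac{\varphi^\top X\Theta X\varphi}{1/w-\varphi^\top X\varphi}\le\operatorname{tr}(\Theta G^{-1}).$$

*The construction.* At the start of each batch, set $A=4mI$ and $G_\vartheta=12\ell I$. Set $G_\theta=12B\ell I$ only once, before the first batch. All three trace conditions hold initially.

At each step, let $\Omega=\{\mathsf L>\mathsf U_\vartheta+\mathsf U_\theta\}$. Then
$$\Gamma:=\int_\Omega\mathsf L\,d\rho\ge\int(\mathsf L-\mathsf U_\vartheta-\mathsf U_\theta)\,d\rho\ge\tfrac13 .$$
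Draw $x$ with density $\mathsf L\mathbf 1_\Omega/\Gamma$, put $w=1/\mathsf L(x)$, and update the three operators. The trace conditions are preserved. Given the past, the mean of $wu(x)^2$ is $\Gamma^{-1}\int_\Omega u^2d\rho\le3\|u\|^2$, which proves (iv).

At the end of a batch, positivity of $A$ and $G_\vartheta$ gives
$$\sum w_ia(x_i)a(x_i)^\top\succeq(\ell-4m)I\succeq\tfrac\ell2I,\qquad \sum w_i\varphi(x_i)\varphi(x_i)^\top\preceq24\ell I,$$
where the sums run over that batch. These are (i) and (ii). Positivity of $G_\theta$ after all $B\ell$ steps gives (iii). ∎

**Lemma B.2.** Let $f^*$ be a target and $g=\lambda^{-s/2}(f^*-P_mf^*)$. If (i) and (ii) hold, then
$$\|\hat f_\lambda-f^*\|_{\mathcal H^p}\lesssim\lambda^{\frac{s-p}2}\Big(1+\frac1B\sum_b\|g\|_b\Big).$$
Moreover, for every set $S$ of at most $B/180$ batches,
$$\|\tilde f_\lambda-f^*\|_{\mathcal H^p}\lesssim\lambda^{\frac{s-p}2}\Big(1+\frac1B\sum_{b\notin S}\|g\|_b\Big).$$

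*Proof.* For $u\in V$ we have $\|u\|_{[\vartheta]}^2=\|P_mu\|^2+\lambda\|u-P_mu\|_{\mathcal H}^2$. Applying (i) to $P_mu$ and (ii) to $u$ and $u-P_mu$, we obtain
$$\|u\|_b\le5\|u\|_{[\vartheta]},\qquad \|u\|_{[\vartheta]}\le9\big(\|u\|_b+\sqrt\lambda\|u\|_{\mathcal H}\big).\tag{7}$$
Also, $\lambda^{q/2}\|u\|_{\mathcal H^q}\le\|u\|_{[\vartheta]}$ for $0\le q\le1$.

Both estimators are homogeneous, so we may rescale the target to $h+g$, where $h=\lambda^{-s/2}P_mf^*$. Then $\sqrt\lambda\|h\|_{\mathcal H}\le1$ and $\|g\|_{\mathcal H^p}\le\lambda^{-p/2}$. Writing the rescaled estimate as $h+u$, it suffices to bound $\|u\|_{[\vartheta]}$.

For (5), the first-order condition in the direction $u$ and (7) give
$$\frac{\|u\|_{[\vartheta]}^2}{162}\le\frac1B\sum_b\|u\|_b^2+\lambda\|u\|_{\mathcal H}^2=\frac1B\sum_b\langle u,g\rangle_b-\lambda\langle u,h\rangle_{\mathcal H}\le\|u\|_{[\vartheta]}\Big(\frac5B\sum_b\|g\|_b+1\Big).$$

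For (6), compare the objective at $h+u$ and at $h$. The difference $\|u-g\|_b-\|g\|_b$ is at least $\|u\|_b-2\|g\|_b$, which we use for $b\notin S$. It is also at least $\|u\|_b-10\|u\|_{[\vartheta]}$, which we use for $b\in S$. Therefore
$$\sum_b\big(\|u\|_b+\sqrt\lambda\|u\|_{\mathcal H}\big)-10\,\#S\,\|u\|_{[\vartheta]}\le2\sum_{b\notin S}\|g\|_b+2B .$$
By (7), the left side is at least $B\|u\|_{[\vartheta]}/18$. ∎

## C Proofs of Main Theorems

### C.1 Proof of Theorem 4.1

Let $M$ be the power of two with $m/2<M\le m$, and call the dyadic intervals of length $1/M$ *cells*. If $f$ is supported in a cell, then $f_j^2\le\|f\|^2/M$ for all $j$. At least half of its squared norm therefore lies at indices $j>M/2$, and
$$\|f\|_{\mathcal H^p}^2\ge\tfrac12\mu_{\lceil m/4\rceil}^{-p}\|f\|^2 .$$
By (4) and Lemma A.1, it suffices to construct a random nonzero $f$, taking finitely many values, with three properties:

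- it is supported in a cell;
- it satisfies $\|f\|^2\ge\frac12\|f\|_{[\tau]}^2$;
- it vanishes on any given $n$ points with probability greater than $2\delta$.

If $n<M/2$, the indicator of a uniformly chosen cell works.

Otherwise $r:=r_{\rm all}-1\ge80$. For $J=rm\delta^{-1/r}$, minimality gives $N(J)>3rm$, and hence $\delta^{1/r}<1/3$. Let $R$ be the power of two with $J/2\le R<J$, and put $K=\lfloor r/20\rfloor$. Then
$$2n/M\le r/40\le K\le R/M .$$

*A function with prescribed zeros.* Put $\sigma_j=\tau_{2^{\lceil\log_2j\rceil}}$ for $j\le R$, and $\sigma_j=0$ otherwise. For $j\le R$ we have $\tau_{2j-1}\le\sigma_j\le\tau_j$. Hence
$$N':=\sum_j\sigma_j\ge\tfrac12N(2R)\ge2KM .$$
The Walsh–Dirichlet kernel $D_l(x,y)=\sum_{j\le2^l}e_j(x)e_j(y)$ equals $2^l$ if $x,y$ lie in the same dyadic interval of length $2^{-l}$, and is zero otherwise. Since $\sigma_j=1$ for $j\le M$, summation by parts gives
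$$G(x,y):=\sum_j\sigma_je_j(x)e_j(y)=\sum_{M\le2^l\le R}\gamma_lD_l(x,y),\qquad\gamma_l\ge0,\quad\sum_l2^l\gamma_l=N'.$$
Apply Cauchy–Schwarz to each $D_l$, over the at most $K$ occupied intervals. For all points $z_1,\dots,z_K$ and reals $y_1,\dots,y_K$, this gives
$$\sum_{i,i'}y_iy_{i'}G(z_i,z_{i'})\ge\frac{N'}K\Big(\sum_iy_i\Big)^2 .$$

Choose a cell $Q$ uniformly, and then a uniform set of $K$ of its $R/M$ dyadic subintervals of length $1/R$. Let $z_i$ be their midpoints. Let $f$ be the component of $\mathbf 1_Q$ orthogonal to all $G(z_i,\cdot)$ in the $[\sigma]$ inner product. Then $f$ is supported in $Q$ and vanishes on the chosen subintervals. Furthermore,
$$\int f=\|f\|_{[\sigma]}^2\ge\min_{y\in\mathbb R}\Big(\frac1M-2y+\frac{N'}Ky^2\Big)\ge\frac1{2M}.$$
Consequently $\|f\|^2\ge M(\int f)^2\ge\frac12\|f\|_{[\sigma]}^2\ge\frac12\|f\|_{[\tau]}^2$.

*The probability of vanishing.* Given $n$ points, at least half of the cells contain at most $K$ of them. Also,
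$$\frac{KM}{eR}\ge\frac{\delta^{1/r}}{80e}\ge\delta^{6/r}.$$
So $f$ vanishes at all the points with probability at least
$$\frac12\binom{R/M}{K}^{-1}\ge\frac12\Big(\frac{KM}{eR}\Big)^K\ge\frac12\delta^{3/10}>2\delta,$$
where the last step uses $\delta<3^{-80}$. ∎

### C.2 Proof of Theorem 4.2

If $\delta>1/200$ or $r_{\rm lin}\le2$, then $r_{\rm lin}$ is bounded by Lemma 3.2, and Theorem 4.1 suffices. We may thus assume that $\delta\le1/200$, $r:=r_{\rm lin}-1\ge2$ and $n\le rm/16$.

*The kernel.* For integers $2\le a<1/\delta$, put
$$t_a=\#\{1\le t\le r:a<\delta^{-1/t}\},\qquad S=r\sum_at_a\tau_{arm}.$$
Then $1\le t_a\le T:=\min\{r,\log_2(1/\delta)\}$. Monotonicity of $\tau$ gives
$$N(rm\delta^{-1/t})\le2rm+rm\sum_{2\le a<\delta^{-1/t}}\tau_{arm}.$$
Summing over $t\le r$ and using that (3) fails, we obtain $S>r^2$.

Split $[0,1)$ into $m$ equal cells $Q_j$, and let $e_j=\sqrt m\,\mathbf 1_{Q_j}$ for $j\le m$. Split each cell into *regions* indexed by $a$, of relative lengths $rt_a\tau_{arm}/S$. Split each region into $r$ equal *atoms*.

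Consider the functions that are supported on the regions of index $a$, are constant on atoms, and have mean zero on each region. They form a space of dimension $(r-1)m$. Give it an orthonormal basis with indices in $((a-1)rm,arm]$. Use the remaining indices to complete an orthonormal basis of $L^2$. Set these last functions to zero on the null set where $\sum_j\mu_je_j^2$ diverges. This defines the kernel.

*Consequences of accuracy.* Suppose that a linear estimator $\mathcal A$ does not fail at level $10^{-10}\lambda^s\mu_{\lceil m/4\rceil}^{-p}$. Choose $j_0\in[m/2,m]$ such that $Q_{j_0}$ contains at most $2n/m\le r/8$ sample points on average. By (4),
$$\mathbb P\big(|\langle\mathcal Af-f,e_{j_0}\rangle|\ge10^{-5}\big)\le\delta\qquad\text{whenever }\|f\|_{[\tau]}\le1.\tag{8}$$

From now on, $z$ ranges over the atoms of $Q_{j_0}$, and $t_z$ denotes the value $t_a$ of its region. For a vector $y$, let $\bar y_z$ be its average over the region of $z$. Define
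$$y_z=\langle\mathcal A(\sqrt m\,\mathbf 1_z),e_{j_0}\rangle,\qquad v_z=1000\,r\,(y_z-\bar y_z).$$
Use Markov's inequality for the number of points, and (8) for $f=e_{j_0}$. With probability at least $1/2$, the support $Y$ of $y$ has at most $r/2$ elements and $\sum_zy_z\ge1/2$. On this event,
$$\sum_{z\in Y}|y_z-\bar y_z|\ge\tfrac12\sum_z|y_z|\ge\tfrac14,\qquad\text{so}\qquad\sum_z\lfloor|v_z|\rfloor>202\,r.\tag{9}$$

For $|\eta|\le1$, set
$$f_\eta=\sum_z\sqrt{S/t_z}\,(\eta_z-\bar\eta_z)\sqrt m\,\mathbf 1_z .$$
For an atom in region $a$, we have $\|\sqrt{Sm/t_z}\,\mathbf 1_z\|^2=\tau_{arm}$. Hence $\|f_\eta\|_{[\tau]}\le1$. Since $f_\eta\perp e_{j_0}$,
$$\langle\mathcal Af_\eta-f_\eta,e_{j_0}\rangle=\frac{\sqrt S}{1000\,r}\sum_z\frac{\eta_zv_z}{\sqrt{t_z}}.\tag{10}$$

*Choosing a scale.* Let $I_0=\{z:t_z<16\}$. For powers of two $16\le t\le T$, let $I_t=\{z:t\le t_z<2t\}$ and $\omega_t=t/T$. Then
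$$\#I_0\le r/\delta,\qquad\#I_t\le r\delta^{-1/t},\qquad\sum_t\omega_t\le2,\qquad\delta^{1/t}\le\min(\omega_t,\tfrac12).$$
The last inequality uses $1\le x\le2^x$ for $x=\log_2(1/\delta)/t$. By (9) and a union bound, one of the following cases occurs.

**Case I.** With probability at least $1/4$, we have $\sum_{I_0}\lfloor|v_z|\rfloor\ge200r$. Take $\xi$ independent of $\mathcal A$ from Lemma A.2, with
$$I=I_0,\qquad \nu=1,\qquad K=200r,\qquad R=\lfloor r/\delta\rfloor .$$
Then $v\cdot\xi\ge\sqrt\nu/4$ with probability at least $\frac{200}{192}\delta>\delta$.

**Case II.** For some $t$, with probability at least $\omega_t/8$, we have $\sum_{I_t}\lfloor|v_z|\rfloor\ge\omega_tr$. Take instead
$$I=I_t,\qquad\nu=t/16,\qquad K=\lceil\omega_tr\rceil,\qquad R=\lfloor r\delta^{-1/t}\rfloor .$$
Here $\nu\le K\le R$ and $K/(3R)\ge\delta^{4/t}$. So $v\cdot\xi\ge\sqrt\nu/4$ with probability at least
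$$\frac{\omega_t}{128}\,\delta^{1/4}\ge\delta^{8/t+1/4}\ge\delta^{3/4}>\delta .$$

In either case, averaging gives a deterministic $\xi$ supported on $I$, with $|\xi|\le1$ and $\mathbb P(v\cdot\xi\ge\sqrt\nu/4)>\delta$. On $I$ we have $t_z\le32\nu$, so $\eta_z=\xi_z\sqrt{t_z/(32\nu)}$ satisfies $|\eta|\le1$. With probability greater than $\delta$, the quantity (10) is at least $1/(4000\sqrt{32})>10^{-5}$. This contradicts (8). ∎

### C.3 Proof of Theorem 4.3

In this proof and the next, $g$ is as in Lemma B.2, so that $\|g\|\le\|g\|_{[\tau]}\le1$. We write $g_{>J}$ for its part with indices $j>J$.

Let $r=r_{\rm all}$ and $J=rm\delta^{-1/r}$. Apply Proposition B.1 with $\theta_j=\tau_j\mathbf 1\{j\le J\}$, whose sum is at most $3rm\le B\ell$. By (iii),
$$\frac1B\sum_b\|g-g_{>J}\|_b\le5\quad\text{almost surely}.$$
By (2) and (4), $\|g_{>J}\|^2\le3\delta^{1/r}$.

Let $S=\{b:\|g_{>J}\|_b>70\}$. Property (iv) gives $\mathbb P(b\in S\mid\mathcal F_{b-1})\le9\delta^{1/r}/4900$. Successive conditioning and a union bound yield
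$$\mathbb P(\#S\ge r)\le\binom{180r}{r}\Big(\frac{9\delta^{1/r}}{4900}\Big)^r\le\Big(\frac{1620e}{4900}\Big)^r\delta\le\delta .$$
Outside this event, $\#S\le B/180$ and $\frac1B\sum_{b\notin S}\|g\|_b\le75$. Lemma B.2 completes the proof. ∎

### C.4 Proof of Theorem 4.4

Let $r=B=r_{\rm lin}$ and $J_t=rm\delta^{-1/t}$. Let $T$ be the largest power of two not exceeding $\min(r,L)$, and let $\mathcal T=\{1,2,4,\dots,T\}$. Define the frequency ranges
$$I_T=\{j\le J_T\},\qquad I_t=\{J_{2t}<j\le J_t\}\quad(t\in\mathcal T,\ t<T).$$
Put $\theta_j=t\tau_j/r$ for $j\in I_t$, and $\theta_j=0$ for $j>J_1$. Since $N(J_t)$ decreases in $t$, condition (3) gives
$$\sum_j\theta_j\le\frac1r\sum_{t\in\mathcal T}tN(J_t)\le\frac2r\sum_{t=1}^rN(J_t)\le6rm\le B\ell .$$
So Proposition B.1 applies. Condition (3) also gives $tN(J_t)\le3r^2m$. By (4),
$$\|g_{>J_t}\|^2\le3r\delta^{1/t}/t.\tag{11}$$

*Large contributions.* Let $g^{(t)}$ be the part of $g$ with indices in $I_t$, and put
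$$E_b=\sum_{t\in\mathcal T}\big(\|g^{(t)}\|_b-r/t\big)_+ .$$
By (iii), $\sum_b\|g^{(t)}\|_b^2\le24r^2\|g^{(t)}\|_{[\tau]}^2/t$. The inequality $(x-y)_+\le x^2/(4y)$ then gives $\sum_bE_b\le6r$ almost surely.

*The remainder.* Let $Z_b=\|g\|_b-E_b$. For each $t\in\mathcal T$, we have $g=g_{>J_t}+\sum_{t'\in\mathcal T,\,t'\ge t}g^{(t')}$. Hence $Z_b\le\|g_{>J_t}\|_b+2r/t$. By (iv) and (11),
$$\mathbb P(Z_b>8r/t\mid\mathcal F_{b-1})\le\frac t{4r}\,e^{-L/t}.\tag{12}$$
In particular, $\max_bZ_b\le8r$ with probability at least $1-\delta/4$.

Put $W_b=(\min(Z_b,8r)-16)_+$ and $\kappa=L/(32r)$. Then
$$\mathbb E[e^{\kappa W_b}\mid\mathcal F_{b-1}]\le1+\kappa\int_{16<y<8r}e^{\kappa y}\,\mathbb P(Z_b>y\mid\mathcal F_{b-1})\,dy .$$
We bound the integral in two parts.

- The range $16<y<8r/T$ is nonempty only if $r>2T$. In that case $L<2T$, so $\kappa y\le1/2$ on this range. Since $Z_b\le\|g\|_b$, property (iv) bounds its contribution by $\sqrt{3e}<3$.
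- For $t\in\mathcal T\setminus\{1\}$, the range $[8r/t,16r/t]$ contributes at most $2e^{-L/(2t)}$, by (12). Since $T\le L$, these terms sum to at most $2\sum_{i\ge0}e^{-2^{i-1}}<3$.

Thus $\mathbb E\exp(\kappa\sum_bW_b)\le e^{6\kappa r}$, and
$$\mathbb P\Big(\sum_bW_b>70r\Big)\le e^{-64\kappa r}=\delta^2 .$$
With probability at least $1-\delta$, we therefore have $\frac1r\sum_b\|g\|_b\le6+16+70$. Lemma B.2 completes the proof. ∎

### C.5 Proof of Theorem 4.6

We first show that step functions on the uniform partition into $J$ intervals satisfy
$$\|f\|_{\mathcal H^s}^2\le C_0J^\alpha\|f\|^2.\tag{13}$$
The $j$th Fourier coefficient of such a function has modulus at most $\min(1,J/|j|)\,|P(j)|$. Here $P$ is the normalized discrete Fourier transform of its values, which is $J$-periodic and satisfies $\sum_{j\bmod J}|P(j)|^2=\|f\|^2$. Since $\alpha<1$, the sum of $(1+|j|)^\alpha\min(1,J^2/j^2)$ over any residue class is $O(J^\alpha)$. This proves (13) in the periodic case. The Brownian eigenfunctions are $\sqrt2\sin((j-\frac12)\pi x)$, so that case follows by reflecting $f$ to a $4$-periodic step function.

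Among $M$ equal intervals, choose one, $Q$, that contains at most $n/M$ sample points on average. Put
$$F=\sqrt M\,\mathbf 1_Q,\qquad K=\lceil4n/M\rceil,\qquad R=\lfloor K/(100\delta)\rfloor .$$
For small $c$, we have $R\ge(32K)^2$. Split $Q$ into $R$ equal atoms $z$, and let $y_z=\langle\mathcal A(\sqrt M\mathbf 1_z),F\rangle$, where $\mathcal A$ is the estimator.

If $c\le1/(4C_0)$, the hypothesis and (13) give $\|\mathcal AF-F\|\le1/2$ with probability at least $3/4$. So, with probability at least $1/2$, the vector $y$ has at most $K$ nonzero entries and $\sum_zy_z\ge1/2$. On this event, $\sum_z\lfloor4K|y_z|\rfloor\ge K$. Lemma A.2 with $\nu=1$ and averaging give a fixed $\xi$ with $|\xi|\le1$ and
$$\mathbb P\Big(y\cdot\xi\ge\frac1{16K}\Big)\ge\frac K{96R}>\delta .$$

The function $f=\sqrt M\sum_z\xi_z\mathbf 1_z$ satisfies $\|f\|\le R^{-1/2}\le1/(32K)$. Hence $\|\mathcal Af-f\|\ge1/(32K)$ with probability greater than $\delta$. By (13), $\|f\|_{\mathcal H^s}^2\le C_0M^\alpha R^{\alpha-1}$. After normalizing $f$, the squared error is at least a constant times
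$$K^{-2}M^{-\alpha}R^{1-\alpha}\asymp M^{-\alpha}(M/n)^{1+\alpha}\delta^{-(1-\alpha)}.\qquad∎$$

## D Proof of Lemma 3.2

For $x\ge0$,
$$\max(r,e^x)\le\sum_{t\le r}e^{x/t}\le e^x+xe^{x/2}+er\le2e^x+er .\tag{14}$$
Part 1 follows from (14), the bounds $N(J)\le J$ and $e<3$, and the monotonicity of $N$.

For part 2, we have $\tau_j\asymp\min(1,m/j)^\alpha$. For $u\ge1$, it follows that $N(um)/m$ has order $1$, $\log(eu)$ or $u^{1-\alpha}$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. The first case is immediate. In the other two, divide the left sides of (2) and (3) by $rm$. Using (14), the resulting orders are
$$\frac{\log(er)}r+\frac L{r^2}\quad\text{and}\quad\frac{\log(er)}r+\frac{L\log(er)}{r^2}\qquad(\alpha=1),$$
$$r^{-\alpha}e^{(1-\alpha)L/r}\quad\text{and}\quad r^{-\alpha}+r^{-1-\alpha}\delta^{-(1-\alpha)}\qquad(\alpha<1).$$
Each expression is bounded only if $r$ is at least a constant multiple of its entry in Remark 1.1. Each becomes arbitrarily small when $r$ is a sufficiently large multiple of that entry.

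For part 3, integration gives $N(um)/m\asymp\min\{\log(eu),\log(em)\}$. The left side of (2), divided by $rm$, thus has order
$$\frac1r\min\Big\{\log(er)+\frac Lr,\ \log(em)\Big\},$$
and the same reasoning applies. ∎
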